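# How Far Can the Optimizer's Curse Be Corrected? The Minimax Bias in Data-Driven Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The in-sample cost of a data-driven decision understates its true cost, typically by order $1/n$. The Optimizer's Information Criterion (OIC) of Iyengar, Lam and Wang reduces this bias to $o(1/n)$. We study how much further any evaluation method can go, for sample average approximation with a ridge penalty and a convex Lipschitz loss in dimension $d$. For $d\le n$, the smallest worst-case bias is $\exp(-\Theta(n/d))$, up to a factor $\log(2d)$ in the exponent. For fixed $d$, exponentially small bias requires no smoothness and no increase in first-order variance. Once $d$ is of order $n\log n$, however, no method improves on the uncorrected in-sample cost by more than a constant factor. If the loss has $r\ge2$ bounded derivatives and $d\ge24n$, the optimal bias has exact order $n^{-(r-1/2)}$. A derivative-free estimator attains this order with $\lceil r/2\rceil$ additional solves.

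## 1. Introduction

Suppose a decision maker wishes to minimize $Z(x)=\mathbb E_P[h(x;\xi)]$ over $x\in\mathbb R^d$. The cost $h$ is known, and $P$ is seen only through an i.i.d. sample $D=(\xi_1,\dots,\xi_n)$. Sample average approximation (SAA) returns the minimizer $\hat x(D)$ of the empirical objective. Its expected true cost is
$$A(P)=\mathbb E\,Z(\hat x(D)).$$
The in-sample cost $\hat A_o=\frac1n\sum_i h(\hat x(D);\xi_i)$ underestimates $A(P)$ on average. This is the Optimizer's Curse (Smith and Winkler 2006).

Iyengar et al. (2023) identify the leading term of the bias through influence functions and correct for it. Their criterion, OIC, needs one solve and has bias $o(1/n)$ on a fixed regular problem. In their experiments it undercorrects when the dimension is large, and they suggest that better influence function estimates may extend its reach. This leaves two questions. How far below $o(1/n)$ can the bias be pushed? And can the first-order correction be carried to high dimensions at all?

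The basic obstacle is that $A(P)$ involves $n+1$ independent draws, while an estimator sees only $n$. In general this rules out exact unbiasedness (Halmos 1946), but it does not tell us how much bias must remain.

### 1.1. Our Contributions

We characterize the *minimax bias*, the smallest worst-case bias attainable by any estimator of $A(P)$. Table 1 summarizes Theorems 1 and 2. The lower bounds allow the estimator to know $h$, to randomize, and to have unlimited variance and computing time.

**Table 1.** Minimax bias for evaluating SAA.

| Loss | Dimension | Minimax bias |
|---|---|---|
| Lipschitz, or $r$ bounded derivatives | fixed | $e^{-\Theta(n)}$ |
| Lipschitz, or $r$ bounded derivatives | $d\le n$ | between $e^{-Cn\log(2d)/d}$ and $Ce^{-cn/d}$ |
| $r\ge2$ bounded derivatives | $d\ge24n$ | $\Theta(n^{-(r-1/2)})$ |
| Lipschitz | $d\ge125n\log n$ | $\Theta(1/n)$ |

Thus, for nonsmooth losses, the first-order bias can be removed uniformly when $d\le cn/\log n$, and cannot be when $d\ge125n\log n$.

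The upper bounds come from refitting on samples in which some observations are overwritten by copies of others. The lower bounds come from mixtures of distributions that agree exactly on $n$ draws and differ on $n+1$.

### 1.2. Comparison with Benchmark Approaches

The standard methods stop well short of these limits even on the simplest problem. Let $h(x;\xi)=x^2/2-\xi x$ with $\xi$ uniform on $\{-1,1\}$. Then $\hat x=\bar\xi$, $A=1/(2n)$, and OIC equals $-\bar\xi^2/2+(1-\bar\xi^2)/n$. Table 2 compares it with leave-one-out cross-validation (LOOCV) and with the estimator $\hat A_k$ of Section 2.

**Table 2.** Evaluation methods and their exact bias in the example.

| | $\hat A_o$ | LOOCV | OIC | $\hat A_k$, $k\ge2$ |
|---|---|---|---|---|
| Solves | $1$ | $n$ | $1$ | $k+1$ |
| Needs derivatives | no | no | yes | no |
| Bias | $-\frac1n$ | $\frac1{2n(n-1)}$ | $-\frac1{n^2}$ | $0$ |

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, the operator norm of a derivative, and the total variation of a complex measure. The imaginary unit is $\mathrm i$. Unless stated otherwise, the positive constants $c,C$, and the threshold implied by "large $n$", depend only on $r$.

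## 2. Main Results

**Definition 1 (Cost Classes).** The class $\mathcal H(d,1)$ consists of the measurable costs
$$h(x;\xi)=\tfrac12\|x\|^2+\ell(x;\xi),\qquad x\in\mathbb R^d,$$
on any sample space $\Xi$, such that $\ell(\cdot;\xi)$ is convex and 1-Lipschitz and $|\ell(0;\xi)|\le1$. For an integer $r\ge2$, the class $\mathcal H(d,r)$ further requires $\ell(\cdot;\xi)\in C^r$ and $\|\nabla^j\ell(x;\xi)\|\le1$ for $2\le j\le r$.

Up to normalization (Section 3.2), the first class contains the ridge-penalized newsvendor, hinge and conditional value-at-risk losses with bounded data. Logistic loss with bounded features belongs to every class. Since the penalty $\frac12\|\hat x\|^2$ is observed, omitting it from the evaluation changes none of our results.

**Definition 2 (Minimax Bias).**
$$B_n(d,r)=\sup_{h\in\mathcal H(d,r)}\ \inf_{\hat A}\ \sup_P\ \big|\mathbb E_P\hat A-A(P)\big|.$$
The infimum is over all possibly randomized functions of $D$ that are integrable under every $P$.

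**Theorem 1 (Minimax Bias in High Dimensions).** *For large $n$:*

*(a) If $d\ge125\,n\log n$, then $c/n\le B_n(d,1)\le4/n$.*

*(b) If $r\ge2$ and $d\ge24n$, then $c\,n^{-(r-1/2)}\le B_n(d,r)\le C\,n^{-(r-1/2)}$.*

*Both upper bounds hold for every $d$.*

The upper bound in (a) is attained by $\hat A_o$. In this regime, doing no correction at all is minimax optimal up to a constant.

**Theorem 2 (Minimax Bias in Low Dimensions).** *For every $r\ge1$, large $n$ and $1\le d\le n$,*
$$\exp\Big(-C\,\frac{n\log(2d)}d\Big)\le B_n(d,r)\le C\exp\Big(-c\,\frac nd\Big).$$

Apart from Theorem 1(a), the upper bounds rest on one resampling scheme.

**Definition 3 (Duplication Estimator).** For $0\le j\le n/2$, let $D^{(j)}$ be the sample $D$ with $\xi_{2a}$ replaced by $\xi_{2a-1}$ for $a=1,\dots,j$. For $1\le k\le n/2$, set
$$\hat A_k=\hat A_o+\sum_{j=1}^k(-1)^{j-1}\binom kj\Big[h(\hat x(D^{(j)});\xi_2)-h(\hat x(D);\xi_2)\Big].$$

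Every refit has sample size $n$ and leaves $\xi_2$ free for testing. The binomial weights extrapolate from $j=1,\dots,k$ duplicates to none.

**Theorem 3 (Statistical Properties of the Duplication Estimator).** *Let $n\ge2k$ and $h\in\mathcal H(d,1)$. For every $P$, with $C_k$ depending only on $k$:*

*(1) $|\hat A_k-\hat A_o|\le k2^{k+1}/n$ on every sample.*

*(2) If $h\in\mathcal H(d,r)$ with $2\le r\le2k$, then $|\mathbb E\hat A_k-A|\le C_k\,n^{-(r-1/2)}$.*

*(3) Without any smoothness, $|\mathbb E\hat A_k-A|\le C_k\,d\,n^{-k/(3d+1)}$.*

By (1), the correction has variance $O(n^{-2})$, the same order as that of OIC. By (2), it attains the rate in Theorem 1(b). By (3), in fixed dimension finitely many solves give any prescribed polynomial order. This holds even for a newsvendor whose demand has no density.

### 2.1. Unpacking the Upper Bounds

For a bounded kernel $G(D;\xi)$, put $A_j[G]=\mathbb E\,G(D^{(j)};\xi)$, where $\xi\sim P$ is independent of $D$. Define
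$$S_k[G]=\sum_{j=1}^k(-1)^{j-1}\binom kjG(D^{(j)};\xi_2),\qquad R_k[G]=\sum_{j=0}^k(-1)^j\binom kjA_j[G].$$
For $j\ge1$, the observation $\xi_2$ is independent of $D^{(j)}$. Hence
$$\mathbb E\,S_k[G]=A_0[G]-R_k[G].\tag{1}$$
Let $H(D;\xi)=h(\hat x(D);\xi)$. Then $\hat A_k=\hat A_o-H(D;\xi_2)+S_k[H]$. By symmetry $\hat A_o$ and $H(D;\xi_2)$ have the same mean, so the bias of $\hat A_k$ is $-R_k[H]$.

Call $G$ a *product kernel* if $G(D;\xi)=\phi(\xi)\prod_{i=1}^ne^{\mathrm i\omega(\xi_i)}$, with $|\phi|\le1$ and $\omega$ real. Write $z=\mathbb Ee^{\mathrm i\omega(\xi)}$, $z_2=\mathbb Ee^{2\mathrm i\omega(\xi)}$ and $\zeta=1-|z|^2$. Then $A_j[G]=(\mathbb E\phi)z^{n-2j}z_2^j$, and so
$$R_k[G]=(\mathbb E\phi)\,z^{n-2k}(z^2-z_2)^k.\tag{2}$$
Now $|z^2-z_2|=|\mathbb E(e^{\mathrm i\omega(\xi)}-z)^2|\le\zeta$. With $m=\lfloor n/2\rfloor$, this gives
$$|R_k[G]|\le(1-\zeta)^{m-k}\zeta^k\le\binom mk^{-1}.\tag{3}$$
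The bound holds however rapidly $\omega$ oscillates. The next lemma transfers it to SAA.

**Lemma 1 (Product Representation).** *Let $h\in\mathcal H(d,1)$ and $0<\epsilon\le1$. There is a real kernel $H_\epsilon$ with $|H_\epsilon-H|\le6\epsilon$ everywhere, which is an integral of product kernels against a complex measure of total variation at most $5(2d/\epsilon)^{3d}$. The representation does not depend on $P$.*

### 2.2. Unpacking the Lower Bounds

Let $\Xi$ be finite. Call a complex measure $\nu$ on the set of distributions on $\Xi$ *invisible* if $\int P^{\otimes n}\,\nu(dP)=0$. Such a measure annihilates the mean of every estimator. Therefore
$$\sup_P|\mathbb E_P\hat A-A(P)|\ge\frac1{\|\nu\|}\Big|\int A(P)\,\nu(dP)\Big|.\tag{4}$$
We need invisible measures that one further draw detects.

**Lemma 2 (Invisible Measures).** *For large $n$, each of the following holds for some $\Xi$ with $|\Xi|\le n^6$ and some invisible $\nu$ with $\|\nu\|\le C$. In each case $f$ is symmetric in the entries of $D$.*

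*(a) There is $f(D,\xi)\in\{0,1\}$, vanishing whenever $\xi$ occurs in $D$, such that $\int\mathbb E_Pf(D,\xi)\,d\nu\ge\frac12$. Here $\xi$ is a fresh draw.*

*(b) There are $f(D),y(\xi)\in[-1,1]$ such that $|\int\mathbb E_Pf\,\mathbb E_Py\,d\nu|\ge c/\sqrt n$.*

*(c) Given $1\le d\le n$, we can take $|\Xi|\le10nd^3$ and find $f(D),y(\xi)\in[-1,1]$ such that*
$$\Big|\int\mathbb E_Pf\,\mathbb E_Py\,d\nu\Big|\ge\frac{(2e\sqrt d)^{-2n/d}}{e(n+1)}.$$

It remains to make SAA compute $f$. From here on we identify samples that differ only in order. Given vectors $(v_\xi)_{\xi\in\Xi}$, write $\bar v_D=\frac1n\sum_iv_{\xi_i}$. Call the vectors *$\delta$-separating* if $\|\bar v_D-\bar v_{D'}\|\ge\delta$ for all $D\ne D'$.

**Lemma 3 (Prescribing SAA Solutions).** *For each $r\ge2$ there are $\kappa\in(0,1]$ and $c_r>0$ with the following property. Suppose $\|v_\xi\|\le1/4$, the $v_\xi$ are $\delta$-separating with $\delta\le1$, and $\|w_D\|\le1$ for every $D$. Put $\tau=c_r\delta^{r-1}$. Then there is a convex $C^\infty$ function $\Phi$ such that*

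- *$|\Phi(0)|\le1/4$ and $\|\nabla^j\Phi\|\le1/4$ for $1\le j\le r$;*
- *SAA with $\ell(x;\xi)=\Phi(x)-\langle v_\xi,x\rangle$ returns $x_D=(\bar v_D+\tau w_D)/(1+\kappa)$ for every $D$.*

This explains the exponent in Theorem 1(b). In high dimensions we can have $\delta\asymp1/n$, so each solution can be displaced separately by $n^{-(r-1)}$. Lemma 2(b) supplies the remaining factor $n^{-1/2}$. Without smoothness, a kink converts a displacement of $1/n$ into a cost of $1/n$, and Lemma 2(a) loses only a constant.

## 3. Generalizations

### 3.1. Exponentially Small Bias without Variance Inflation

The estimator used to prove Theorem 2 has exponentially large weights. In fixed dimension, which is the setting of OIC, this can be avoided.

**Theorem 4 (Exponential Debiasing with a Small Correction).** *Fix $d\ge1$ and $\gamma\in(0,1/2)$. For large $n$ and every $h\in\mathcal H(d,1)$, there is an estimator $\hat A$ such that*
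$$\sup_P|\mathbb E_P\hat A-A(P)|\le Ce^{-cn},\qquad |\hat A-\hat A_o|\le Cn^{-1+\gamma}\ \text{ on every sample}.$$
*The constants and the threshold on $n$ depend only on $d$ and $\gamma$.*

Since $\sqrt n(\hat A-\hat A_o)\to0$ uniformly, the two estimators have the same first-order variance. By Theorem 2, only the constant in the exponent can be improved.

### 3.2. Scaling and Constraints

Suppose the penalty is $\frac\lambda2\|x\|^2$ and the loss is $L$-Lipschitz. Substituting $x=(L/\lambda)x'$ and dividing the cost by $L^2/\lambda$ normalizes both constants to one. We may also subtract $\ell(0;\xi)$, whose mean is estimated without bias.

Next let $\mathcal X$ be closed and convex with $0\in\mathcal X$, and add $\operatorname{dist}(x,\mathcal X)$ to the loss. Projection onto $\mathcal X$ cannot increase the resulting empirical objective, so its minimizer is the constrained SAA solution. The upper bounds for Lipschitz losses therefore cover convex constraints, with different constants.

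## 4. Comparison with Existing Methods

### 4.1. Analytical Bias Corrections

OIC and the generalized information criterion (Konishi and Kitagawa 1996) estimate the leading coefficient of an asymptotic expansion. Gupta et al. (2021) use sensitivity analysis to debias linear objectives. Our nonsmooth bounds do not need an expansion to exist, and they are uniform in $P$.

Our lower bounds do not contradict the guarantee for OIC, which fixes $d$ and $P$. A lower bound for all estimators must range over distributions, since a constant estimator is unbiased at any single one.

### 4.2. Cross-Validation

Burman (1989) corrects the leading bias of $K$-fold cross-validation. The closest predecessor of our upper bounds is Yanagihara and Fujisawa (2012). They combine leave-one-out through leave-$k$-out criteria to reach any fixed polynomial order in smooth models of fixed dimension. Testing on a point omitted from a resample of size $n$ is the idea of the leave-one-out bootstrap (Efron and Tibshirani 1997).

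Our estimator combines these two ideas by extrapolating in the number of duplicates. This choice yields (3), and with it exponential accuracy without smoothness.

### 4.3. Impossibility Results

Aghbalou et al. (2022), Nachum et al. (2026) and Zou et al. (2026) prove lower bounds for cross-validation itself. Luo and Barber (2024) bound the power of black-box tests of performance. Gastpar et al. (2023) use linear functions over finite fields to show that the realized risk of certain learners cannot be estimated accurately. In our setting accurate estimation is easy, and the obstruction concerns only the bias.

Closest to our question, Shah and Li (2026) use a degree argument to exclude exactly unbiased evaluation of best-of-$N$ selection at the full sample size. We know of no earlier rates for the least possible bias in evaluating SAA.

Several of our tools are borrowed. Inequality (4) is the moment-matching duality of Lepski et al. (1999). The random polynomials come from Shamir (1979), and the penalty in the proof of Theorem 1(a) follows Feldman (2016). Lemma 1 starts from the change of variables behind the Kac–Rice formula (Azaïs and Wschebor 2009). Lemma EC.2 uses a coin-weighing count in the style of Erdős and Rényi (1963).

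### 4.4. Scope and Further Discussion

Two gaps remain in the rates. The exponents in Theorem 2 differ by a factor $\log(2d)$, and the threshold for removing the nonsmooth first-order bias is located only between $n/\log n$ and $n\log n$. We also do not know whether the rate in Theorem 2 is compatible with variance $O(1/n)$ when $d$ grows.

The estimators in Theorems 2 and 4 establish what is attainable and are not meant for computation. The practical one is $\hat A_k$ with small $k$. Finally, our hard instances are highly structured, and a particular high-dimensional model may permit much smaller bias. Theorem 1(a) shows that a proof of this must use more than strong convexity and Lipschitz continuity.

# Appendices

## EC.1. Proofs of the Upper Bounds

Every SAA solution lies in the unit ball. On that ball, $h$ is 2-Lipschitz and $|h|\le5/2$. On the ball of radius 2, it is 3-Lipschitz and $|h|\le5$.

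We also use the standard stability argument (Bousquet and Elisseeff 2002). Replacing one observation adds a $(2/n)$-Lipschitz function to a 1-strongly convex objective, so it moves the minimizer by at most $2/n$. Hence
$$|H(D;\xi)-H(D';\xi)|\le4j/n\quad\text{if $D$ and $D'$ differ in $j$ entries}.\tag{EC.1}$$
Replacing $\xi_1$ by a fresh draw and testing on $\xi_1$ gives $|A-\mathbb E\hat A_o|\le4/n$. This is the upper bound in Theorem 1(a).

### EC.1.1. Proof of Lemma 1

**Step 1: Smoothing.** Put $\sigma=\epsilon^2/\sqrt d$, and let $\tilde\ell$ be the convolution of $\ell$ in $x$ with $N(0,\sigma^2I)$. It is smooth and convex, and $0\le\tilde\ell-\ell\le\epsilon^2$. Gaussian integration by parts bounds its second partial derivatives by $1/\sigma$. Those of $\tilde h=\frac12\|x\|^2+\tilde\ell$ are therefore bounded by $\beta=2/\sigma$.

By strong convexity, the map
$$\Gamma(x)=\frac1n\sum_i\nabla\tilde h(x;\xi_i)$$
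is a diffeomorphism of $\mathbb R^d$ with a 1-Lipschitz inverse. Adding the strong convexity inequalities for the original and smoothed objectives gives $\|\Gamma^{-1}(0)-\hat x\|\le\epsilon$.

**Step 2: Change of variables.** Let $U\sim N(0,\epsilon^2I/d)$ have density $\varphi$, and put $Y=\Gamma^{-1}(U)$. Then $\mathbb E_U\|Y-\hat x\|\le2\epsilon$. Define
$$H_\epsilon(D;\xi)=\mathbb E_U\big[h(Y;\xi)\mathbf 1_{\{\|Y\|\le2\}}\big]=\int_{\|x\|\le2}h(x;\xi)\,\varphi(\Gamma(x))\det\nabla\Gamma(x)\,dx.$$
The quantity in brackets differs from $h(\hat x;\xi)$ by at most $3\|Y-\hat x\|$. For $\|Y\|\le2$ this is the Lipschitz bound. For $\|Y\|>2$ it holds because $\|Y-\hat x\|\ge1$. Thus $|H_\epsilon-H|\le6\epsilon$.

**Step 3: Expansion into products.** By Fourier inversion, $\varphi(\Gamma(x))$ is an integral of $e^{\mathrm i\langle s,\Gamma(x)\rangle}$ over $s\in\mathbb R^d$, with total mass $\varphi(0)\le(\sqrt d/\epsilon)^d$.

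The determinant is a signed sum of $d!$ products of $d$ entries of $\nabla\Gamma(x)$. To each entry apply the Fourier series
$$t=\frac{8\beta}{\pi^2}\sum_{j\ge1\text{ odd}}\frac{(-1)^{(j-1)/2}}{j^2}\sin\frac{j\pi t}{2\beta},\qquad|t|\le\beta.$$
Written in complex exponentials, its coefficients have absolute sum $\beta$.

Every entry of $\Gamma(x)$ and of $\nabla\Gamma(x)$ is a sample average. Each resulting exponential therefore has the form $\prod_ie^{\mathrm i\omega(\xi_i)}$, where $\omega$ depends measurably on $x$ and the frequencies, and not on $D$. Take $\phi=h(x;\cdot)/5$. The ball has volume at most $4^d$, so the total variation is at most
$$5\cdot4^d(\sqrt d/\epsilon)^d\,d!\,\beta^d\le5(8d^2/\epsilon^3)^d\le5(2d/\epsilon)^{3d}.\qquad\square$$

### EC.1.2. Proof of Theorem 3

**Part (1).** By (EC.1), the correction is at most $\sum_j\binom kj4j/n=k2^{k+1}/n$ in absolute value.

**Part (2).** For $s\in Q=[-1/n,1/n]^k$, let $x(s)$ solve
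$$x+\frac1n\sum_{i=1}^n\nabla\ell(x;\xi_i)+\sum_{a=1}^ks_a\big[\nabla\ell(x;\xi_{2a-1})-\nabla\ell(x;\xi_{2a})\big]=0.$$
All observation weights are nonnegative, so the Jacobian in $x$ is at least $I$. The derivatives of the left side of orders $1,\dots,r-1$ are bounded by $C_k$. By repeated implicit differentiation, $x(s)$ is $C^{r-1}$, with derivatives bounded by $C_k$ on $Q$.

Put $F(s)=Z(x(s))$. If $s\in\{0,\pm1/n\}^k$ has $j$ nonzero coordinates, then $\mathbb EF(s)=A_j[H]$ by symmetry. Let $\Delta_a^2$ be the central second difference with step $1/n$ in coordinate $a$. It follows that
$$R_k[H]=(-\tfrac12)^k\,\mathbb E\big[\Delta_1^2\cdots\Delta_k^2F(0)\big].$$
This is a composition of $2k\ge r$ first differences. Express $r-1$ of them as integrals of derivatives. At least one difference remains, so for some multi-index $\beta$ of order $r-1$,
$$|R_k[H]|\le C_kn^{-(r-1)}\,\mathbb E\sup_{s,s'\in Q}|\partial^\beta F(s)-\partial^\beta F(s')|.$$

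The chain rule gives $\partial^\beta F(s)=\langle\nabla Z(x(s)),\partial^\beta x(s)\rangle+W(s)$. The term $W$ involves only derivatives of $Z$ of orders $2,\dots,r-1$ and derivatives of $x$ of orders $1,\dots,r-2$. It is zero when $r=2$. Hence $W$ is $C_k$-Lipschitz on $Q$. Since $\nabla Z$ is 2-Lipschitz, the supremum above is at most $C_k(\|\nabla Z(\hat x)\|+1/n)$.

Let $x^*$ minimize $Z$. Strong convexity of the empirical objective gives
$$\mathbb E\|\nabla Z(\hat x)\|\le2\,\mathbb E\|\hat x-x^*\|\le2\,\mathbb E\Big\|\frac1n\sum_i\nabla h(x^*;\xi_i)\Big\|\le\frac2{\sqrt n}.$$
The last step holds because the summands are independent and centered, with total variance at most one each. This proves part (2). Taking $k=\lceil r/2\rceil$ gives the upper bound in Theorem 1(b).

**Part (3).** Lemma 1 and (3) give
$$|R_k[H]|\le6\cdot2^k\epsilon+5(2d/\epsilon)^{3d}\binom mk^{-1}.$$
This also holds for $\epsilon>1$, since $|H|\le5/2$. Choose $\epsilon=2d\binom mk^{-1/(3d+1)}$ and use $\binom mk\ge(n/(3k))^k$. $\square$

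### EC.1.3. Proof of the Upper Bound in Theorem 2

Let $k=\lfloor m/2\rfloor$, so that $\binom mk\ge2^k$. Put $\lambda=2^{-k/(3d+1)}$ and $\epsilon=2d\lambda$. If $\epsilon\le1$, then by (1), (3) and Lemma 1 the estimator $S_k[H_\epsilon]$ has absolute bias at most
$$6\epsilon+5\lambda^{-3d}2^{-k}\le17d\lambda.$$
If $\epsilon>1$, the estimator $\hat A_o$ satisfies the bound $17d\lambda$. Consequently, for $d\le n$,
$$B_n(d,r)\le\min\{17d\lambda,\,4/n\}\le\sqrt{68\lambda d/n}\le9\cdot2^{-k/(6d+2)}.\qquad\square$$

### EC.1.4. Proof of Theorem 4

We first show that the remainder (2) can itself be estimated by a small statistic.

**Lemma EC.1.** *Let $0<\eta\le1/2$, and let constants depend only on $\eta$. For large $n$, $1\le l\le cn$ and every product kernel $G$, there is a statistic $T$ with $|T|\le2\eta^l$ and $\sup_P|\mathbb ET-R_l[G]|\le Ce^{-cn}$.*

*Proof.* Put $s=\lfloor n/4\rfloor-1$ and $k=\lfloor s\eta^2/16\rfloor$, and take $c$ small enough that $l<k$. For $a=2,\dots,s+1$, let
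$$V_a=1-\cos\big(\omega(\xi_{2a-1})-\omega(\xi_{2a})\big).$$
These variables are independent, lie in $[0,2]$, and have mean $\zeta$. Let $\bar V$ be their average, and let $U_j$ be the average of all products of $j$ distinct $V_a$. Maclaurin's inequality gives $0\le U_j\le\bar V^j$. Hence the statistic
$$T=G(D^{(1)};\xi_2)\,\mathbf 1_{\{\bar V\le\eta\}}\sum_{j=l}^{k-1}U_j$$
satisfies $|T|\le2\eta^l\le1$.

Since $\mathbb E[e^{\mathrm i\omega(\xi_{2a-1})+\mathrm i\omega(\xi_{2a})}V_a]=z^2-z_2$, equation (2) gives
$$\mathbb E[G(D^{(1)};\xi_2)U_j]=(\mathbb E\phi)\,z_2z^{n-2-2j}(z^2-z_2)^j=R_j[G]-R_{j+1}[G].$$
Without the indicator, the mean of $T$ would therefore be $R_l[G]-R_k[G]$.

If $\zeta\le\eta/2$, Hoeffding's inequality yields
$$|\mathbb ET-R_l[G]|\le\zeta^k+2^k\Pr(\bar V>\eta)\le2^{-k}+2^ke^{-s\eta^2/8}\le Ce^{-cn}.$$
Now suppose $\zeta>\eta/2$. At least $n/2$ observations enter $T$ only through their own factors $e^{\mathrm i\omega(\xi_i)}$, so $|\mathbb ET|\le|z|^{n/2}\le e^{-\eta n/8}$. By (2), $|R_l[G]|$ obeys the same bound. $\square$

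*Proof of Theorem 4.* Define $\eta$ by $\eta^{\gamma/2}=2^{-3d-1}$. Let $t_0=\lceil\log_2n\rceil$ and $t_1=\lfloor c'n\rfloor$, with $c'>0$ small. Decompose $H_{2^{-t_1}}$ as the sum of the kernels
$$G_{t_0}=H_{2^{-t_0}},\qquad G_t=H_{2^{-t}}-H_{2^{1-t}}\quad(t_0<t\le t_1).$$
By Lemma 1, each $G_t$ is an integral of product kernels with total variation at most $C2^{3dt}$. Also $|G_t|\le18\cdot2^{-t}$ for $t>t_0$.

Put $l_t=\lceil\gamma t/2\rceil$. Integrate the statistics of Lemma EC.1, with $l=l_t$, against the measure representing $G_t$. Let $T_t$ be the real part of the result. Then
$$|T_t|\le C2^{-t},\qquad|\mathbb ET_t-R_{l_t}[G_t]|\le C2^{3dt}e^{-cn}.$$
Define
$$\hat A=\hat A_o-H(D;\xi_2)+\sum_{t=t_0}^{t_1}\big(S_{l_t}[G_t]+T_t\big).$$
By (1), its absolute bias is at most $6\cdot2^{-t_1}+C2^{3dt_1}e^{-cn}$. This is exponentially small when $c'$ is small enough.

It remains to bound the correction. With $l=l_{t_0}$, Theorem 3(1) and Lemma 1 give
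$$|S_l[G_{t_0}]-H(D;\xi_2)|\le(2l+6)2^l/n\le Cn^{\gamma/2-1}\log n.$$
All remaining terms total at most $C\sum_{t\ge t_0}2^{(\gamma/2-1)t}\le Cn^{\gamma/2-1}$. $\square$

## EC.2. Proofs of the Lower Bounds

### EC.2.1. Proof of Lemma 2

Throughout, $q$ is a power of two. If a sample $D$ consists of $n$ points of $\mathbb F_q^2$ with distinct first coordinates, $g_D$ denotes its interpolating polynomial of degree less than $n$.

**Part (a).** Choose $2n^2\le q\le4n^2$ and $\Xi=\mathbb F_q^2$. For a polynomial $g$, let $P_g$ be uniform on its graph. Let $\nu$ be the law of $P_g$ for a uniform monic $g$ of degree $n$, minus its law for a uniform $g$ of degree less than $n$. In both cases, the values at any $n$ or fewer distinct points are independent and uniform. Hence $\nu$ is invisible.

Set $f(D,\xi)=1$ if $g_D$ is defined and $\xi$ is off its graph, and $f=0$ otherwise. When $\deg g<n$, we have $f=0$ almost surely. When $g$ is monic of degree $n$, the difference $g-g_D$ vanishes only at the $n$ sampled first coordinates. In that case $f=1$ whenever all $n+1$ first coordinates are distinct, which has probability at least $1-\binom{n+1}2/q\ge1/2$.

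**Part (b).** We build two complex weightings of a hidden polynomial whose $n$-sample laws differ only by a phase. We then cancel that phase by rotating the prior of a Bernoulli parameter.

*Step 1: The distributions.* Choose $M$ with $\sqrt n\le M\le2\sqrt n+1$ and $M+1$ a power of two. Put $q=(M+1)^5$ and $\theta=2\pi/M$. Since $M$ divides $q-1$, the group $\mathbb F_q^*$ has a character $\chi$ of order $M$. Let
$$L_0=\chi^{-1}(1),\qquad L_1=\chi^{-1}(e^{\mathrm i\theta}).$$
Both sets have size $L=(q-1)/M\ge n^2$. Take $\Xi=(L_0\cup L_1)\times\mathbb F_q$, which has size $O(n^5)$, and put $y(a,b)=\mathbf 1_{\{a\in L_1\}}$.

For $u\in\mathbb F_q^*$ and $c_1,\dots,c_{n-1}\in\mathbb F_q$, let
$$g(X)=u+c_1X+\dots+c_{n-1}X^{n-1}+u^{-1}X^n.$$
For $t>0$, put $p(t)=t/(1+t)$. Let $P_{t,g}$ be the law of $(a,g(a))$, where $a$ is uniform on $L_1$ with probability $p(t)$ and uniform on $L_0$ otherwise. Thus $\mathbb E_{P_{t,g}}y=p(t)$. We write $\mathbb E_g$ for the uniform average over $u$ and the $c_j$.

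*Step 2: A symmetry of the sample.* Fix the first coordinates $a_1,\dots,a_n$, and suppose $K$ of them lie in $L_1$. Their product $\alpha$ satisfies $\chi(\alpha)=e^{\mathrm iK\theta}$. We claim that, after averaging over the $c_j$, the law of $D$ is the same for $u$ and for $\alpha/u$.

If two of the $a_i$ coincide, there are at most $n-1$ distinct nonzero points. The values there are independent and uniform whatever $u$ is. Otherwise,
$$g_D=g-u^{-1}\prod_i(X-a_i).$$
The nonconstant coefficients of $g_D$ are independent and uniform. Its constant coefficient is $u+\alpha/u$, as the characteristic is two. This proves the claim.

Substituting $u\mapsto\alpha/u$ now shows that, for every function $T$ of the sample,
$$\mathbb E_g[\bar\chi(u)T(D)]=e^{-\mathrm iK\theta}\,\mathbb E_g[\chi(u)T(D)].\tag{EC.2}$$

*Step 3: Rotating the prior.* For $\vartheta\in\{0,\theta\}$, define
$$\pi_\vartheta(t)=\frac{(1+t)^n}{t\,\mathrm B(n,n)}\cdot\frac{(te^{-\mathrm i\vartheta})^n}{(1+te^{-\mathrm i\vartheta})^{3n}},$$
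where $\mathrm B$ is the beta function. The function $\pi_0$ is a probability density on $(0,\infty)$, under which $p(t)\sim\mathrm{Beta}(n,n)$. Since $|1+te^{-\mathrm i\theta}|\ge(1+t)\cos(\theta/2)$ and $\theta\le2\pi/\sqrt n$,
$$\int_0^\infty|\pi_\theta(t)|\,dt\le\cos(\theta/2)^{-3n}\le C.$$
For $F\equiv1$ or $F=p$, and for $0\le K\le n$, Cauchy's theorem gives
$$\int_0^\infty F(t)\frac{t^K}{(1+t)^n}\pi_\theta(t)\,dt=e^{\mathrm iK\theta}\int_0^\infty F(te^{\mathrm i\theta})\frac{t^K}{(1+t)^n}\pi_0(t)\,dt.\tag{EC.3}$$
Here we rotate the contour to the ray $\arg t=\theta$. This is valid because $\theta<\pi/2$, so the integrand is holomorphic on the sector between the rays, and it is $O(|t|^{-n-1})$ at infinity.

*Step 4: Invisibility.* Let $\nu$ be the image, under $(t,g)\mapsto P_{t,g}$, of the uniform law of $g$ weighted by
$$[\chi(u)\pi_0(t)-\bar\chi(u)\pi_\theta(t)]\,dt.$$
Then $\|\nu\|\le C$. Given $t$, the sequence $(a_i)$ has probability $L^{-n}t^K(1+t)^{-n}$. The phases in (EC.2) and (EC.3) cancel, leaving
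$$\int(\mathbb E_PT)\,F(t)\,d\nu=\sum_{a_1,\dots,a_n}\frac{\mathbb E_g[\chi(u)T(D)]}{L^n}\int_0^\infty\big[F(t)-F(te^{\mathrm i\theta})\big]\frac{t^K\pi_0(t)}{(1+t)^n}\,dt.\tag{EC.4}$$
Taking $F\equiv1$ shows that $\nu$ is invisible.

*Step 5: Detection.* Suppose the $a_i$ are distinct and $X^2+g_D(0)X+\alpha$ splits over $\mathbb F_q$. Let $f(D)$ be the average of $\bar\chi$ over its two roots, counted with multiplicity. In all other cases let $f(D)=0$.

For a sample from $P_{t,g}$ with distinct $a_i$, the roots are $u$ and $\alpha/u$. Since $\chi^2$ is nontrivial,
$$\mathbb E_g[\chi(u)f(D)]=\tfrac12+\tfrac12\bar\chi(\alpha)\,\mathbb E_g[\chi(u)^2]=\tfrac12.$$
For each $t$, the $a_i$ are distinct with probability at least $1-\binom n2/L\ge1/2$. Moreover,
$$\operatorname{Im}p(te^{\mathrm i\theta})=\frac{t\sin\theta}{|1+te^{\mathrm i\theta}|^2}\ge p(t)(1-p(t))\sin\theta.$$
Under $\pi_0$, the mean of $p(1-p)$ is $n/(4n+2)\ge1/5$. Taking imaginary parts in (EC.4) with $T=f$ and $F=p$, we obtain
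$$\Big|\int\mathbb E_Pf\,\mathbb E_Py\,d\nu\Big|\ge\frac{\sin\theta}{20}\ge\frac c{\sqrt n}.$$
One of $\operatorname{Re}f$ and $\operatorname{Im}f$ retains at least half of this value.

**Part (c).** Let $J=\lceil n/d\rceil\le2n/d$. Choose $b_1,\dots,b_J\in\{1,\dots,d\}$ with sum $n$, and put $b_0=1$. Take $d^2<q\le2d^2$.

Draw independent uniform bits $s_0,\dots,s_J$. For $j\ge1$, independently draw a uniform polynomial $g_j$ of degree less than $b_j$ with $g_j(0)=s_j$. These variables define $P$ as follows. An observation has type $j$ with probability $b_j/(n+1)$. Type $0$ reports $s_0$. Type $j\ge1$ reports $(j,a,g_j(a))$ for a uniform $a\in\mathbb F_q^*$. Thus $|\Xi|\le2+Jq^2\le10nd^3$.

Let $\nu$ be the law of $P$ weighted by $(-1)^{s_0+\dots+s_J}$. Condition on the types and points of $n$ observations. Some type $j$ occurs fewer than $b_j$ times. If $j=0$, it does not occur. If $j\ge1$, its values at the distinct sampled points are independent and uniform whatever $s_j$ is. In both cases the conditional law of the sample does not depend on $s_j$. Hence $\nu$ is invisible.

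Let $E$ be the event that each type $j\ge1$ occurs exactly $b_j$ times, at distinct points. On $E$, interpolation recovers $s_1,\dots,s_J$, and we put $f=(-1)^{s_1+\dots+s_J}$. We put $f=0$ off $E$, or if an interpolated value is not a bit. Let $y=(-1)^{s_0}$ on type $0$, and $y=0$ elsewhere. Then
$$\int\mathbb E_Pf\,\mathbb E_Py\,d\nu=\frac{\Pr(E)}{n+1}.$$
Within each type, the points are distinct with probability at least $1/2$. Using $n!\ge(n/e)^n$ and $b!\le e\sqrt b\,(b/e)^b$, we get
$$\Pr(E)\ge\frac{n!}{(n+1)^n}\prod_{j=1}^J\frac{b_j^{b_j}}{2\,b_j!}\ge e^{-1}(2e\sqrt d)^{-J}.\qquad\square$$

### EC.2.2. Proof of Lemma 3

Fix a smooth even convex function $\rho_0$ that equals $t^2/2$ on $[-1,1]$ and is affine for $t\ge2$. Put $\rho(x)=\rho_0(\|x\|)$. The $j$th derivative of the Euclidean norm is bounded by $C_j\|x\|^{1-j}$ in every dimension. We can therefore choose $\kappa\in(0,1]$, depending only on $r$, so that $\|\nabla^j(\kappa\rho)\|\le1/8$ for $1\le j\le r$.

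Take $c_r\le1/4$. The points $x_D$ then have norm at most $1/2$ and are at least $\delta/4$ apart. Fix a smooth function $b$ on $[0,\infty)$ that equals one near zero and is supported in $[0,1/8)$. Set
$$\psi(x)=-\tau\sum_D\langle w_D,x-x_D\rangle\,b(\|x-x_D\|/\delta).$$
The summands have disjoint supports inside the unit ball. Hence
$$\|\nabla^j\psi\|\le C\tau\delta^{1-j}\le Cc_r\qquad(0\le j\le r).$$
Choose $c_r$ so that this is at most $\min\{\kappa,1/8\}$.

The function $\Phi=\kappa\rho+\psi$ satisfies the stated bounds. It is convex because $\rho$ is convex and $\nabla^2\rho=I$ on the support of $\psi$. Finally, the empirical gradient at $x_D$ is $(1+\kappa)x_D-\tau w_D-\bar v_D=0$. $\square$

### EC.2.3. Proofs of the Lower Bounds in Theorems 1 and 2

Let $N$ be the number of unordered samples of size $n$ from $\Xi$.

**Lemma EC.2 (Separation).** *Let $n$ be large, $|\Xi|\le n^6$, and $y:\Xi\to[-1,1]$. There are $u_\xi\in\mathbb R^d$ with $\|u_\xi\|\le1/8$ such that both families $v_\xi^\pm=u_\xi\pm y(\xi)e_1/8$ are $\delta$-separating, where*

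*(i) $\delta=1/(320n)$ if $d\ge24n$;*

*(ii) $\delta=N^{-2/d}/(20n^2)$ for any $d\ge1$.*

*Proof.* Draw the $u_\xi$ independently from $N(0,\sigma^2I/d)$, with $\sigma=1/16$ in (i) and $\sigma=1/n$ in (ii). By the Chernoff bound, the probability that some norm exceeds $1/8$ is at most $n^62^{d/2}e^{-d/(256\sigma^2)}$. This is below $1/2$ for large $n$.

The count vectors of two different samples differ by an integer vector $(k_\xi)$ with $2\le j:=\sum_\xi|k_\xi|\le2n$. Note that $\sum_\xi k_\xi^2\ge j$. Bound the Gaussian density by its maximum, and the volume of the unit ball by $(2\pi e/d)^{d/2}$. For either sign, this gives
$$\Pr\Big(\Big\|\sum_\xi k_\xi v_\xi^\pm\Big\|\le n\delta\Big)\le\Big(\frac{2n\delta}{\sigma\sqrt j}\Big)^d.$$
In (ii), the union bound over signs and pairs of samples is at most $2\cdot10^{-d}\le1/5$.

In (i), there are at most $(2n^6)^j$ vectors for each $j$. For $2\le j\le2n$ we have $j^{2n}\ge(2n)^j$, so $j^{d/2}\ge(2n)^{6j}$. The union bound is therefore at most $2\cdot10^{-d}\sum_{j\ge2}32^{-j}<1/5$. $\square$

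**Smooth losses.** Let $r\ge2$, and take $\Xi,\nu,f,y$ from Lemma 2(b) or 2(c). Apply Lemma 3 to each family $v^\pm$ of Lemma EC.2, with $w_D=f(D)e_1$. Both resulting costs belong to $\mathcal H(d,r)$. Writing $\mu=\mathbb E_Pv_\xi^\pm$, we have
$$A(P)=\mathbb E_P\big[\tfrac12\|x_D\|^2+\Phi(x_D)\big]-\frac{\|\mu\|^2}{1+\kappa}-\frac\tau{1+\kappa}\,\langle\mu,e_1\rangle\,\mathbb E_Pf.\tag{EC.5}$$
The first term is the mean of a statistic. So is the second, because $\|\mu\|^2=\mathbb E_P\langle v^\pm_{\xi_1},v^\pm_{\xi_2}\rangle$. The measure $\nu$ annihilates both.

The two values of $\langle\mu,e_1\rangle$ differ by $\mathbb E_Py/4$. Applying (4) with the better sign gives
$$B_n(d,r)\ge c\,\delta^{r-1}\Big|\int\mathbb E_Pf\,\mathbb E_Py\,d\nu\Big|.\tag{EC.6}$$
For $d\ge24n$, Lemmas 2(b) and EC.2(i) make the right side at least $cn^{-(r-1)}n^{-1/2}$. This proves Theorem 1(b).

For $d\le n$, use Lemmas 2(c) and EC.2(ii). Here $N\le\binom{|\Xi|+n}n\le(30d^3)^n$, so (EC.6) gives
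$$B_n(d,r)\ge c\,n^{-2r}\exp\big(-Cn\log(2d)/d\big).$$
Since $n\log(2d)/d\ge\log(2n)$, the prefactor can be absorbed into the exponent. The case $r=1$ follows from $\mathcal H(d,2)\subset\mathcal H(d,1)$. This proves Theorem 2.

**Nonsmooth losses.** Let $d\ge125n\log n$, and take $\Xi,\nu,f$ from Lemma 2(a). Split $\mathbb R^d=\mathbb R^{24n}\oplus\mathbb R^{d'}$, where $d'\ge100n\log n$. In the first summand choose the $v_\xi$ by Lemma EC.2(i) with $y=0$.

In the second summand choose unit vectors $w_D$ with $\langle w_D,w_{D'}\rangle\le1/2$ for $D\ne D'$. These exist because independent normalized sign vectors fail with probability at most $N^2e^{-d'/8}\le n^{12n}e^{-d'/8}<1$.

Apply Lemma 3 with $r=2$, and put $\tau'=\tau/(1+\kappa)\ge c/n$. Add to the loss the penalty
$$\Psi(x;\xi)=\tfrac12\max\Big(\{0\}\cup\{\langle w_{D'},x\rangle-\tau'/2:\ f(D',\xi)=1\}\Big).$$
This penalty is convex, nonnegative, $\frac12$-Lipschitz and zero at the origin. The new cost therefore belongs to $\mathcal H(d,1)$. Since $\langle w_{D'},x_D\rangle=\tau'\langle w_{D'},w_D\rangle$, we have
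$$\Psi(x_D;\xi)=\tfrac{\tau'}4f(D,\xi).$$
In particular, the penalty vanishes at $x_D$ for every $\xi$ in $D$. As it is nonnegative, $x_D$ is still the SAA solution.

The vectors $w_D$ are orthogonal to the $v_\xi$. Hence $A(P)$ consists of the first two terms of (EC.5) plus $\frac{\tau'}4\mathbb E_Pf(D,\xi)$. It follows that $\int A\,d\nu\ge\tau'/8$, and (4) proves Theorem 1(a). $\square$
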